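# Wave Atoms, Curvelets, and Sparsity of Sharp Stripes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stripe patterns $F(Ng(x))h(x)$ in the plane, where $h$ is a smooth window, $g$ is a smooth phase without critical points, and the periodic profile $F$ is piecewise smooth with a jump, like a square wave. We prove that the least number of tight frame coefficients that captures every such pattern, up to a small $\ell_2$ error $\epsilon$, is of exact order $\min(N\epsilon^{-4},N^{3/2}\epsilon^{-1})$. The lower bound holds for all tight frames, orthonormal bases included, even those designed for the given $F$, $h$, $N$ and $\epsilon$. It is attained by using wave atoms below the frequency $N^{4/3}$ and curvelets above it. A tight frame chosen independently of $N$ must lose a factor of order $(N/\epsilon^2)^{1/4}$ in the worst case, and the wave packets halfway between wave atoms and curvelets lose no more.

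**Keywords.** Wave Atoms, Curvelets, Texture, Harmonics, Tight Frames, Large Sieve.

## 1 Introduction

Two fixed transforms are known to be well suited to smooth geometry in images. Curvelets represent an edge to accuracy $\epsilon$ with about $1/\epsilon$ coefficients [2]. The wave atoms of Demanet and Ying represent a warped sinusoid $\sin(Ng)h$ to fixed accuracy with $O(N)$ coefficients [5].

An engraving, or a binarized fingerprint, belongs to both models. It is a warped oscillation, and it is also a family of about $N$ edges. What is the right transform for such an image? Wave atoms ignore the fact that its harmonics are locked to one another, and curvelets ignore the fact that its edges are evenly spaced. It is tempting to look for a third transform, perhaps made of small combs, that exploits both regularities. We show that no tight frame gains more than a constant factor in this way.

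### 1.1 Stripe Patterns

We consider the functions
$$f_{N,g}(x)=F(Ng(x))\,h(x),\qquad x\in\mathbb R^2,\quad N\ge1,\quad g\in\mathcal G. \tag{1}$$
The following data are fixed throughout.

- The window $h\ne0$ is real, $C^\infty$, and supported in $[0,1]^2$.
- The profile $F$ is real and $2\pi$-periodic. A period splits into finitely many intervals on which $F$ is $C^\infty$ up to the endpoints, and $F$ has at least one jump.
- The class $\mathcal G$ consists of the real $C^\infty$ functions on $\Omega=[-1,2]^2$ with $|\nabla g|\ge1$ whose partial derivatives of each order $m\ge1$ are bounded by $A_m$. The $A_m$ are any positive numbers with $A_1\ge3$.

All constants may depend on these data. A *tight frame* is a sequence $\Phi=(\phi_i)$ in $L^2(\mathbb R^2)$ with $\sum_i|\langle u,\phi_i\rangle|^2=\|u\|^2$ for all $u$. Let $\tau_M(u)$ be the $\ell_2$ norm of the coefficients $\langle u,\phi_i\rangle$ that remain after the $M$ largest are removed. It bounds the error of reconstruction from those $M$ terms, and in an orthonormal basis it equals the best $M$-term error. The cost of $\Phi$ is
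$$M_\Phi(N,\epsilon)=\inf\{M\ge1:\ \tau_M(f_{N,g})\le\epsilon\ \text{ for all } g\in\mathcal G\}.$$

We use the $(\alpha,\beta)$ classification of [5], in which a wave packet at frequency $\lambda$ has radial bandwidth $\lambda^\alpha$ and angular bandwidth $\lambda^\beta$. Section 2.1 defines tight frames $\Phi_\alpha$ of type $(\alpha,1/2)$ for $1/2\le\alpha\le1$. The case $\alpha=1/2$ is a frame of wave atoms, and $\alpha=1$ is a frame of curvelets. It also defines a tight frame $\Phi^{(N)}$ made of wave atoms at frequencies up to $N^{4/3}$ and curvelets beyond.

### 1.2 Trade-off: Harmonics vs. Edges

Put
$$M^*(N,\epsilon)=\min\big(N\epsilon^{-4},\,N^{3/2}\epsilon^{-1}\big).$$
In the three theorems below, $\epsilon_0$, $c$ and $C$ are positive constants depending only on the fixed data.

**Theorem 1.1.** *Let $N\ge1$ and $0<\epsilon\le\epsilon_0$.*

*(i) Every tight frame $\Phi$ obeys $M_\Phi(N,\epsilon)\ge c\,M^*(N,\epsilon)$.*

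*(ii) The frame $\Phi^{(N)}$ obeys $M_{\Phi^{(N)}}(N,\epsilon)\le C\,M^*(N,\epsilon)$.*

There are no logarithmic factors. The two regimes meet at $\epsilon=N^{-1/6}$, where $N^{5/3}$ coefficients are needed. This is the accuracy at which the first $N^{1/3}$ harmonics matter.

The frame $\Phi^{(N)}$ depends on $N$ through the frequency at which it switches. Some such dependence is unavoidable, because dense and sparse stripes make incompatible demands.

**Theorem 1.2.** *For every tight frame $\Phi$ and every $N\ge1$,*
$$M_\Phi(N,\epsilon_0)\cdot M_\Phi(1,\epsilon_0N^{-1/2})\ge cN^2. \tag{2}$$
*For $\Phi=\Phi_\alpha$, the two factors are at most $CN^{1/2+\alpha}$ and $CN^{3/2-\alpha}$ respectively.*

The segment joining wave atoms to curvelets thus realizes the best possible compromises between these two tasks. Its midpoint is a best choice when nothing is known about $N$.

**Theorem 1.3.** *Let $\Lambda\ge\epsilon_0^{-2}$, and let $R_\Phi(\Lambda)$ be the supremum of $M_\Phi(N,\epsilon)/M^*(N,\epsilon)$ over all $N\ge1$ and $0<\epsilon\le\epsilon_0$ with $N\epsilon^{-2}=\Lambda$. Then $R_\Phi(\Lambda)\ge c\Lambda^{1/4}$ for every tight frame $\Phi$, while $R_{\Phi_{3/4}}(\Lambda)\le C\Lambda^{1/4}$.*

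### 1.3 Importance

For edges, curvelets essentially match the best adaptive methods [2]. For sharp stripes, no tight frame does. Replace $g$ by its tangent plane on each of $M$ equal squares. This changes $Ng$ by $O(N/M)$ and gives a squared error $O(N/M)$. So $O(N\epsilon^{-2})$ adaptively chosen parameters suffice, using only two derivatives of $g$. At $\epsilon=N^{-1/6}$ this is $N^{4/3}$, against $N^{5/3}$ for the best tight frame.

In particular, Theorem 1.1(i) does not come from counting degrees of freedom. Its proof uses only the six-parameter family of quadratic phases.

Theorem 1.2 also puts a comparison made in [5] on a general footing. Demanet and Ying argue that curvelets need $N^{3/2}$ coefficients for an oscillatory pattern. By (2), this is the fate of *every* tight frame with the curvelet rate $M_\Phi(1,\epsilon)=O(1/\epsilon)$. Conversely, a tight frame with $M_\Phi(N,\epsilon_0)=O(N)$ needs at least a constant times $\epsilon^{-2}$ coefficients for edges, which is the wavelet rate.

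### 1.4 Organization

Section 2 constructs the frames and proves all the upper bounds. Section 3 proves the lower bounds and reviews related work. Section 4 discusses the scope of the results.

## 2 Sparse Representation of Stripes

### 2.1 Definition of the Frames

We write $\hat u(\omega)=\int e^{-ix\cdot\omega}u(x)\,dx$, and $\hat F(j)$ for the Fourier coefficients of a periodic function. We put $\langle x\rangle=(1+|x|^2)^{1/2}$. Estimates containing an exponent $L$ hold for every $L$, with constants depending on $L$.

Two standard facts will be used repeatedly. First, for $g\in\mathcal G$, the square $\Omega$ splits into $O(1)$ squares on each of which one partial derivative of $g$ is at least $1/2$ in modulus. Integrating in that variable first gives, for $B\in L^1(\mathbb R)$, $x_0\in\mathbb R^2$ and $T\ge1$,
$$\int_\Omega|B(g(x))|\,dx\lesssim\|B\|_1,\qquad \int_\Omega|B(g(x))|\,\langle T(x-x_0)\rangle^{-2}dx\lesssim T^{-1}\|B\|_1. \tag{3}$$
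Second, we use *nonstationary phase*: if $|\sigma\nabla g-\omega|\gtrsim|\sigma|+|\omega|$ on $[0,1]^2$, then the Fourier transform of $he^{i\sigma g}$ and each of its derivatives are $O((1+|\sigma|+|\omega|)^{-L})$ at $\omega$. The same holds with $h^2$ in place of $h$.

The frames are built by windowing the frequency plane, as in [2, 5]. For each scale $\lambda=1,2,4,\dots$, put $T=\lambda^{1/2}$ and choose a radial bandwidth $a=a(\lambda)\in[T,\lambda]$. Take smooth functions $W_\lambda$ with $\sum W_\lambda^2=1$ on $[0,\infty)$. Here $W_1$ is supported in $[0,2]$, and for $\lambda\ge2$, $W_\lambda(r)=W(r/\lambda)$ with $W$ supported in $[1/2,2]$. Take also $V\in C_c^\infty(-1,1)$ with $\sum_mV(t-m)^2=1$.

For $\lambda\ge2$, let $n=8\lceil T\rceil$ and
$$\chi_\nu(\omega)=W_\lambda(|\omega|)\,V\Big(\frac{|\omega|}a-m\Big)\,V\Big(\frac{n\arg\omega}{2\pi}-l\Big),\qquad \nu=(\lambda,m,l),\quad m\in\mathbb Z,\quad l\in\mathbb Z/n\mathbb Z,$$
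with the last factor periodized. Only $O(\lambda/a)$ values of $m$ give a nonzero window. Let $e_\nu$ be the unit vector at angle $2\pi l/n$, and put $\omega_\nu=ma\,e_\nu$. For $\lambda=1$, use the single window $W_1(|\omega|)$, with $\omega_\nu=0$ and $e_\nu=(1,0)$.

In the coordinates
$$\zeta_\nu(\omega)=\big((\omega-\omega_\nu)\cdot e_\nu/a,\ \ \omega\cdot e_\nu^\perp/T\big),$$
the windows are supported in $[-2,2]^2$ and have uniformly bounded derivatives of each order. For $\mu=(\nu,x_\mu)$, set
$$\hat\varphi_\mu(\omega)=\frac{\pi}{10\sqrt{aT}}\,\chi_\nu(\omega)e^{-ix_\mu\cdot\omega},\qquad x_\mu\in\frac\pi{10}\big(a^{-1}\mathbb Ze_\nu+T^{-1}\mathbb Ze_\nu^\perp\big).$$
Since $\sum\chi_\nu^2=1$, Parseval's identity on rectangles of size $20a\times20T$ shows that $(\varphi_\mu)$ is a tight frame. In space,
$$\varphi_\mu(x)=\sqrt{aT}\,e^{i\omega_\nu\cdot(x-x_\mu)}\Psi_\nu(z),\qquad z=\big(a(x-x_\mu)\cdot e_\nu,\ T(x-x_\mu)\cdot e_\nu^\perp\big), \tag{4}$$
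where the $\Psi_\nu$ form a bounded subset of the Schwartz class.

The frame $\Phi_\alpha$ is given by $a=\lambda^\alpha$. The frame $\Phi^{(N)}$ is given by $a=T$ for $\lambda\le N^{4/3}$ and $a=\lambda$ for $\lambda>N^{4/3}$. Taking real and imaginary parts gives real tight frames, at the price of at most doubling the cost.

### 2.2 Sparsity: Heuristics

At frequency $\lambda=kN$, the pattern has energy about $1/k$. Accuracy $\epsilon$ therefore requires all frequencies up to $\Lambda=N\epsilon^{-2}$. There are two ways to count the coefficients at scale $\lambda$.

- *By harmonics.* There are about $k$ harmonics. Each is spread over the unit square and occupies $aT$ packets, for a total of $kaT$.
- *By edges.* There are about $N$ edges. Each occupies $T$ positions and $\lambda/a$ radial bands, for a total of $NT\lambda/a$.

The expected cost is
$$K_a(\lambda)=\lambda^{1/2}\min\big(\lambda a/N,\ N\lambda/a\big).$$
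The first count favors $a=T$ and the second favors $a=\lambda$. For $\Phi^{(N)}$, the cost $K_a(\lambda)$ equals
$$K(\lambda)=\min\big(\lambda^2/N,\ N\lambda^{1/2}\big),$$
and $K(\Lambda)=M^*(N,\epsilon)$.

### 2.3 Sparsity: Proof

We make each count precise in a lemma. Fix $g\in\mathcal G$ and a scale $\lambda$. Until further notice, sums over $\mu$ and $\nu$ are restricted to this scale.

The *cell* of $\mu$ is the lattice rectangle centered at $x_\mu$. It has area comparable to $(aT)^{-1}$ and diameter less than $1/2$. Call $\mu$ *near* if its cell lies in $\Omega$. With $C_1=8A_1$, call a real number $\sigma$ *resonant* if $\lambda/C_1\le|\sigma|\le C_1\lambda$. Since the directions $e_\nu$ are spaced about $1/T$ apart,
$$\sum_l\langle T\xi\cdot e_\nu^\perp\rangle^{-2}\lesssim1\qquad\text{for }|\xi|\gtrsim1. \tag{5}$$

**Lemma 2.1** (One harmonic). *Let $c_\mu(\sigma)=\langle he^{i\sigma g},\varphi_\mu\rangle$.*

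*(a) If $\sigma$ is not resonant or $\mu$ is not near, then $|c_\mu(\sigma)|\lesssim(\lambda+|\sigma|)^{-L}\langle x_\mu\rangle^{-L}$.*

*(b) If $\mu$ is near and $|\sigma|\le2C_1\lambda$, then $|c_\mu(\sigma)|\lesssim(aT)^{-1/2}\langle\zeta_\nu(\sigma\nabla g(x_\mu))\rangle^{-L}$.*

*(c) The sum $\sum_\mu|c_\mu(\sigma)|^{1/2}$ is $O((aT)^{3/4})$ if $\sigma$ is resonant, and $O((\lambda+|\sigma|)^{-L})$ otherwise.*

*Proof.* (a) If $\sigma$ is not resonant, the Fourier transform of $he^{i\sigma g}$ and its derivatives are $O((\lambda+|\sigma|)^{-L})$ on the support of $\chi_\nu$. This follows from nonstationary phase, or is trivial if $\lambda=1$ and $\sigma$ is small. Integration by parts in $\omega$ then gives the decay in $x_\mu$. If $\sigma$ is resonant and $\mu$ is not near, then $|z|\gtrsim T\langle x_\mu\rangle$ on the support of $h$, and (4) gives the bound.

(b) Write $g(x)=g(x_\mu)+\nabla g(x_\mu)\cdot(x-x_\mu)+R(x)$. Since $|x-x_\mu|\le|z|/T$ and $|\sigma|\lesssim T^2$, every $z$-derivative of $\sigma R$ of positive order is $O(\langle z\rangle)$. Hence $\overline{\Psi_\nu}\,h\,e^{i\sigma R}$, as a function of $z$, lies in a bounded subset of the Schwartz class. Up to a unimodular factor, $c_\mu(\sigma)$ is $(aT)^{-1/2}$ times its Fourier transform at $-\zeta_\nu(\sigma\nabla g(x_\mu))$.

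(c) Since $\sum_\mu\langle x_\mu\rangle^{-3}\lesssim\lambda^2$, the terms covered by (a) contribute $O((\lambda+|\sigma|)^{-L})$. For the others, $\zeta_\nu(\sigma\nabla g(x))$ varies by $O(1)$ as $x$ ranges over a cell. By (b), they contribute at most a constant times
$$(aT)^{-1/4}\cdot aT\int_\Omega\sum_\nu\langle\zeta_\nu(\sigma\nabla g(x))\rangle^{-4}dx.$$
Summing first over $m$ and then using (5) shows that the integrand is $O(1)$. □

**Lemma 2.2** (One edge). *Let $b\in L^2(\mathbb R)$ satisfy $|\partial^p\hat b(\sigma)|\lesssim_p\langle\sigma\rangle^{-1-p}$ for all $p\ge0$. Uniformly in $t\in\mathbb R$,*
$$\sum_\mu|\langle h\,b(g-t),\varphi_\mu\rangle|^{1/2}\lesssim\lambda^{-1/4}(T\lambda/a)^{3/4}.$$

*Proof.* The coefficient equals $(2\pi)^{-1}\int\hat b(\sigma)e^{-i\sigma t}c_\mu(\sigma)\,d\sigma$. Insert a smooth cutoff $\Xi(\sigma/\lambda)$ that equals $1$ for resonant $\sigma$ and is supported in $\lambda/(2C_1)\le|\sigma|\le2C_1\lambda$. By Lemma 2.1(a), the discarded part and the indices that are not near contribute $O(\lambda^{-L})$ to the sum. It remains to consider, for near $\mu$,
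$$d_\mu=\langle h\,B(\lambda(g-t)),\varphi_\mu\rangle,\qquad \hat B(\sigma)=\lambda\hat b(\lambda\sigma)\Xi(\sigma).$$
The function $B$ lies in a bounded subset of the Schwartz class. Put
$$r=T\nabla g(x_\mu)\cdot e_\nu^\perp,\qquad y=a(g(x_\mu)-t).$$

We estimate $d_\mu$ in two ways. The first uses Lemma 2.1(b). The second component of $\zeta=\zeta_\nu(\sigma\nabla g(x_\mu))$ is $\sigma r/\lambda$, which is comparable to $r$ in modulus. The integral of $\langle\zeta_1\rangle^{-2}$ over $|\sigma|\le2C_1\lambda$ is $O(a)$ if $|\nabla g(x_\mu)\cdot e_\nu|\ge1/2$. Otherwise $|r|\ge T/2$, and the integral is $O(\lambda)=O(r^2)$. As $|\hat b|\lesssim1/\lambda$ on the range of integration,
$$|d_\mu|\lesssim\lambda^{-1}(a/T)^{1/2}\langle r\rangle^{-L}.$$

The second estimate is made in space. Taylor's formula and $a\le T^2$ give
$$a|g(x)-g(x_\mu)|\lesssim\langle r\rangle\langle z\rangle^2. \tag{6}$$
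Thus $\langle y\rangle\lesssim\langle r\rangle\langle z\rangle^2\langle\lambda(g(x)-t)\rangle$. By (4) and (3),
$$|d_\mu|\lesssim\sqrt{aT}\,\frac{\langle r\rangle^L}{\langle y\rangle^L}\int_\Omega\langle T(x-x_\mu)\rangle^{-2}\langle\lambda(g(x)-t)\rangle^{-2}dx\lesssim\lambda^{-1}(a/T)^{1/2}\frac{\langle r\rangle^L}{\langle y\rangle^L}.$$

A geometric mean of the two estimates, taken with suitable values of $L$, gives
$$|d_\mu|^{1/2}\lesssim\lambda^{-1/2}(a/T)^{1/4}\langle r\rangle^{-4}\langle y\rangle^{-2}.$$
On the cell of $\mu$, the quantity $T\nabla g(x)\cdot e_\nu^\perp$ differs from $r$ by $O(1)$. Also $\langle a(g(x)-t)\rangle\lesssim\langle r\rangle\langle y\rangle$ there, by (6). Using (5) and (3),
$$\sum_{\mu\text{ near}}\langle r\rangle^{-4}\langle y\rangle^{-2}\lesssim aT\int_\Omega\sum_\nu\langle T\nabla g(x)\cdot e_\nu^\perp\rangle^{-2}\langle a(g(x)-t)\rangle^{-2}dx\lesssim aT\cdot\frac\lambda a\cdot\frac1a .$$
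Finally, $\lambda^{-1/2}(a/T)^{1/4}\cdot T\lambda/a=\lambda^{-1/4}(T\lambda/a)^{3/4}$. □

**Proposition 2.3.** *Let $N\ge1$, $0<\epsilon\le1$ and $\Lambda=N\epsilon^{-2}$. For $1/2\le\alpha\le1$,*
$$M_{\Phi^{(N)}}(N,\epsilon)\lesssim K(\Lambda),\qquad M_{\Phi_\alpha}(N,\epsilon)\lesssim\min\big(\Lambda^{3/2+\alpha}/N,\ N\Lambda^{3/2-\alpha}\big).$$

*Proof.* Let $f=f_{N,g}$ and $k=\lambda/N$. We claim that at each scale
$$\sum_\mu|\langle f,\varphi_\mu\rangle|^{1/2}\lesssim k^{-1/4}K_a(\lambda)^{3/4}+\lambda^{-1}. \tag{7}$$

First expand $f=\sum_j\hat F(j)he^{ijNg}$, which converges in $L^2$ by (3). There are $O(k)$ indices for which $jN$ is resonant, and for these $|\hat F(j)|\lesssim1/k$. By Lemma 2.1(c) and subadditivity of the square root, the left side of (7) is $O(k^{-1/4}(kaT)^{3/4}+\lambda^{-1})$.

Next, a periodic partition of unity writes $F(s)$ as a finite sum of periodized translates of compactly supported functions $b_i$, each smooth on both sides of the origin up to the origin. Integration by parts gives $|\partial^p\hat b_i(\sigma)|\lesssim\langle\sigma\rangle^{-1-p}$. The dilates $b(s)=b_i(Ns)$ therefore satisfy $|\partial^p\hat b(\sigma)|\lesssim(N+|\sigma|)^{-1-p}$. So $f$ is a sum of $O(N)$ functions covered by Lemma 2.2, and the left side of (7) is
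$$O\big(N\lambda^{-1/4}(T\lambda/a)^{3/4}\big)=O\big(k^{-1/4}(NT\lambda/a)^{3/4}\big).$$
This proves (7).

Since $F$ is bounded and has bounded variation on a period, (3) gives $\|f(\cdot+x')-f\|^2\lesssim N|x'|$ for $|x'|\le1$. Averaging over $|x'|\le1/R$ gives $\int_{|\omega|\ge R}|\hat f|^2\lesssim N/R$ for $R\geq1$. Hence, for a suitable constant $C_2$, the coefficients at scales $\lambda>C_2\Lambda$ have $\ell_2$ norm at most $\epsilon/2$.

For the frames under consideration, $K_a(\lambda)$ is the minimum of two powers of $\lambda$ with exponents in $[1/2,5/2]$. The first term in (7) thus grows by a factor of at least $2^{1/8}$ from one scale to the next. Let $\Sigma$ be the sum of $|\langle f,\varphi_\mu\rangle|^{1/2}$ over all scales $\lambda\le C_2\Lambda$. Since $K_a(\Lambda)\ge1/\epsilon$, we get $\Sigma\lesssim\epsilon^{1/2}K_a(\Lambda)^{3/4}$.

After the $M$ largest of these coefficients are removed, the rest have $\ell_2$ norm at most
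$$M^{-3/2}\Sigma^2\lesssim\epsilon\,(K_a(\Lambda)/M)^{3/2}.$$
This is at most $\epsilon/2$ when $M$ is a large constant times $K_a(\Lambda)$. □

Proposition 2.3 contains Theorem 1.1(ii) and the upper bounds in Theorem 1.2. For $\alpha=3/4$ its bound is exactly $\Lambda^{1/4}K(\Lambda)$, which is the upper bound in Theorem 1.3.

## 3 Optimality

### 3.1 Optimality: Heuristics

Why should combs not help? A comb is strongly correlated with a pattern only if many of its teeth fall on harmonics. The ratio of two teeth must then be close to a fraction $j'/j$ with $j,j'\sim k$.

Distinct fractions of this kind are at least about $k^{-2}$ apart. On a square of side $1/T$, frequencies of size $\lambda$ are resolved with relative precision $1/T$. As long as $k^2\le T$, two teeth determine the fraction, so a given comb fits very few patterns. Beyond that point, about $k^2/T$ fractions fit each pair. The threshold $k^2=T$ is exactly $k=N^{1/3}$.

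One difficulty remains: a fraction with small denominator arises from many pairs $(j,j')$. This is where greatest common divisors enter.

### 3.2 Optimality: Proof

For $w\in\mathbb R^5$, let
$$q_w(x)=w\cdot\Gamma(x),\qquad\Gamma(x)=(x_1,x_2,x_1^2,x_1x_2,x_2^2).$$
Fix a small $\kappa>0$ and a small ball $\mathcal B$ centered at $(2,0,\kappa,0,\kappa)$ such that, for $w\in\mathcal B$,
$$q_w\in\mathcal G,\qquad1.9\le|\nabla q_w|\le2.1\text{ on }\Omega,\qquad\nabla^2q_w\ge\kappa I,\qquad|w|\le5/2.$$
We take $w$ uniform in $\mathcal B$ and $\theta$ uniform in $[0,2\pi]$, independently. Recall that $\mathcal G$ is closed under adding constants.

In this subsection $k$ is a positive integer, $\lambda=kN$ need not be dyadic, and $T=\lambda^{1/2}$. Let $\Pi$ be the orthogonal projection onto the frequencies $\lambda\le|\omega|\le5\lambda$. The heart of the proof is the following estimate.

**Proposition 3.1.** *Let $|\gamma_j|\le k^{-1/2}$ and $\psi=h\sum_{j=k}^{2k}\gamma_je^{ij(Nq_w+\theta)}$. For every tight frame,*
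$$\mathbb E\sum_i|\langle\Pi\psi,\phi_i\rangle|^4\lesssim1/K(\lambda).$$

We need three lemmas, and two published inequalities.

- *Paley's inequality* [17, Ch. XII, §5]. If $d_1^*\ge d_2^*\ge\cdots$ is the decreasing rearrangement of $(|d_j|)$, then $\mathbb E|\sum d_je^{ij\theta}|^4\lesssim\sum_rr^2(d_r^*)^4$.
- *The theorem of Green and Walker* [11, Theorem 1.1], in the following special case. If $A\subset[k,2k]$ is a set of integers, $1\le D\le k$, and $\gcd(j,j')\ge D$ for at least half of the pairs in $A\times A$, then $|A|\lesssim k/D$.

**Lemma 3.2.** *For all complex numbers $d_k,\dots,d_{2k}$,*
$$\mathbb E\Big|\sum_{j=k}^{2k}d_je^{ij\theta}\Big|^4\lesssim\sum_{j,j'=k}^{2k}\frac k{\gcd(j,j')}|d_j|^2|d_{j'}|^2.$$

*Proof.* Let $A\subset[k,2k]$ be a nonempty set of integers, and let $D\le2k$ be a median of $\gcd$ on $A\times A$. The theorem of Green and Walker, applied with $\min(D,k)$, gives $|A|\lesssim k/D$. At least half of the pairs have $\gcd\le D$, so
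$$\sum_{j,j'\in A}\frac k{\gcd(j,j')}\ge\frac{|A|^2k}{2D}\gtrsim|A|^3.$$
Order the indices by decreasing $|d_j|$, and apply this to the disjoint sets of indices with rank in $(2^{l-1},2^l]$, for $2^l\le k+1$. The right side of the lemma is then at least a constant times $\sum_l2^{3l}(d^*_{2^l})^4$. This sum dominates $\sum_rr^2(d_r^*)^4$ up to a constant, and Paley's inequality concludes. □

For the next two lemmas, fix $\phi$ with $\|\phi\|\le1$ and put $v=h\,\overline{\Pi\phi}$. Take $0\le\chi\in C_c^\infty((-1,1)^2)$ whose integer translates sum to one. For $Q\in\mathbb Z^2$, let $v_Q(x)=\chi(Tx-Q)v(x)$. It is supported in a square $Q^*$ of side $2/T$, and $\sum\|v_Q\|^2\le\|v\|^2\lesssim1$. Define
$$u(w)=\int ve^{iq_w}dx,\qquad u_Q(w)=\int v_Qe^{iq_w}dx,\qquad S(w)=\sum_Q|u_Q(w)|^2.$$
Fix a Schwartz function $\eta$ on $\mathbb R^5$ with $|\eta(w)|\ge1$ for $|w|\le5$, and with $\hat\eta$ supported in the unit ball.

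**Lemma 3.3.** *Uniformly in $1/2\le\rho\le2$,*
$$I(\rho):=\int_{|w|\le5}|u(\lambda w)u(\rho\lambda w)|^2dw\lesssim\int_{\mathbb R^5}|\eta(w)|^2S(\lambda w)S(\rho\lambda w)\,dw.$$

*Proof.* The function $\eta(w)u_Q(\lambda w)u_{Q'}(\rho\lambda w)$ has Fourier support within distance $1$ of the set of points $\lambda(\Gamma(x)+\rho\Gamma(x'))$, with $x$ and $x'$ in the supports of $v_Q$ and $v_{Q'}$. By Plancherel's theorem, it suffices to show that these neighborhoods have bounded overlap.

Suppose $|\Gamma(x)+\rho\Gamma(x')-\Gamma(y)-\rho\Gamma(y')|\le2/\lambda$, with all four points in $[0,1]^2$. Put $\delta=x-x'$ and $\delta'=y-y'$. The identity
$$(1+\rho)(xx^{\mathsf T}+\rho x'x'^{\mathsf T})-(x+\rho x')(x+\rho x')^{\mathsf T}=\rho\,\delta\delta^{\mathsf T}$$
shows that $\delta\delta^{\mathsf T}-\delta'\delta'^{\mathsf T}=O(1/\lambda)$. The Frobenius norm of this matrix is at least $|\delta-\delta'||\delta+\delta'|/\sqrt2$. Hence $\delta'=\pm\delta+O(1/T)$. Also $y+\rho y'=x+\rho x'+O(1/\lambda)$. So $(y,y')$ lies within $O(1/T)$ of one of two points determined by $(x,x')$, which leaves $O(1)$ pairs of squares. □

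Let $\mathcal R$ be the set of distinct values of $j'/j$ with $k\le j,j'\le2k$. It lies in $[1/2,2]$ and is $(2k)^{-2}$-separated.

**Lemma 3.4.** *For every $w\in\mathbb R^5$,*
$$\sum_{\rho\in\mathcal R}S(\rho\lambda w)\lesssim\langle w\rangle\,\lambda^{-1}(1+k^2/T).$$

*Proof.* By Cauchy–Schwarz, $S\lesssim\lambda^{-1}$ everywhere. Since $|\mathcal R|\lesssim k^2$, this proves the lemma when $|w|\ge c_0T$, for any fixed $c_0>0$. We may therefore assume that $|w|\le c_0T$, with $c_0$ so small that $\nabla q_w$ varies by at most $1/20$ on each $Q^*$. Only squares meeting $[0,1]^2$ matter, and they are of two kinds.

Suppose first that $|\nabla q_w|\le1/4$ throughout $Q^*$. Then
$$|u_Q(\rho\lambda w)|\le\big\|\Pi\big(\chi(T\cdot-Q)\,h\,e^{i\rho\lambda q_w}\big)\big\|.$$
Let $\lambda\le|\omega|\le5\lambda$. In the variable $Tx-Q$, the phase $\rho\lambda q_w(x)-\omega\cdot x$ is $T$ times a function with bounded derivatives whose gradient, $\rho\nabla q_w-\omega/\lambda$, has modulus at least $1/2$. Integration by parts gives $u_Q(\rho\lambda w)=O(\lambda^{-L})$. There are $O(\lambda^3)$ pairs $(Q,\rho)$, so these squares are negligible.

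On each remaining square, one partial derivative of $q_w$, say $\partial_1q_w$, is at least $1/8$ in modulus throughout. Use $(q_w,x_2)$ as coordinates and integrate out $x_2$. This gives $u_Q(\sigma w)=\int U(t)e^{i\sigma t}dt$, where $U$ is supported in an interval of length $\ell\lesssim|w|/T$, and $\|U\|^2\lesssim T^{-1}\|v_Q\|^2$ by Cauchy–Schwarz.

The large sieve inequality states that, for $\Delta$-separated points $\sigma$,
$$\sum_\sigma|\hat U(\sigma)|^2\lesssim(\ell+\Delta^{-1})\|U\|^2.$$
(As in [10], center the interval at the origin, bound $|\hat U(\sigma)|^2$ by the integral of $\Delta^{-1}|\hat U|^2+2|\hat U\hat U'|$ over an interval of length $\Delta$ around $\sigma$, and use Plancherel's theorem.) With $\Delta=\lambda/(2k)^2$, we obtain
$$\sum_{\rho\in\mathcal R}|u_Q(\rho\lambda w)|^2\lesssim\Big(\frac{|w|}T+\frac{k^2}\lambda\Big)\frac{\|v_Q\|^2}T=\lambda^{-1}\Big(|w|+\frac{k^2}T\Big)\|v_Q\|^2.$$
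Summing over $Q$ finishes the proof. □

*Proof of Proposition 3.1.* We have $\langle\Pi\psi,\phi\rangle=\sum_j\gamma_je^{ij\theta}u(jNw)$. Apply Lemma 3.2 in $\theta$. In the term $(j,j')$, replace $w$ by $(k/j)w$, noting that $(j/k)\mathcal B$ lies in the ball $|w|\le5$. This yields
$$\mathbb E|\langle\Pi\psi,\phi\rangle|^4\lesssim\frac1k\sum_{j,j'}\frac{I(j'/j)}{\gcd(j,j')}.$$
For a fraction $p'/p$ in lowest terms, the pairs that represent it have the form $(mp,mp')$ with $k/p\le m\le2k/p$. The sum of $1/m$ over this range is at most $2$. So the right side is at most $2k^{-1}\sum_{\rho\in\mathcal R}I(\rho)$.

Plancherel's theorem in $(w_1,w_2)$ gives $\int|\eta(w)|^2\langle w\rangle S(\lambda w)\,dw\lesssim\lambda^{-2}\|v\|^2$. Lemmas 3.3 and 3.4 now imply
$$\mathbb E|\langle\Pi\psi,\phi\rangle|^4\lesssim\lambda^{-3}\Big(\frac1k+\frac kT\Big)\|h\,\Pi\phi\|^2.$$
The elements of a tight frame have norm at most one. Moreover, $\sum_i\|h\,\Pi\phi_i\|^2$ is the squared Hilbert–Schmidt norm of the operator $h\Pi$, which is $O(\lambda^2)$. Summing over $i$ gives the bound
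$$\frac1{k\lambda}+\frac k{\lambda T}=\frac N{\lambda^2}+\frac1{N\lambda^{1/2}}\le\frac2{K(\lambda)}.\qquad\square$$

It remains to isolate the harmonics of order $k$, which we do by subtracting two nearby patterns.

**Lemma 3.5.** *Let $G_k(t)=F(t+1/k)-F(t)$. Over one period, $\|G_k\|_1\lesssim1/k$ and $\|G_k\|_2^2\lesssim1/k$. For all sufficiently large $k$,*
$$\sum_{j=k}^{2k}|\hat G_k(j)|\gtrsim1.$$

*Proof.* The upper bounds hold because $F$ has bounded variation. If $F$ has jumps $J_l$ at the points $t_l$ of a period, then
$$\hat F(j)=\frac{P(j)}{2\pi ij}+O(j^{-2}),\qquad P(j)=\sum_lJ_le^{-ijt_l}.$$
The mean of $|P(j)|^2$ over $k\le j\le2k$ tends to $\sum J_l^2>0$. As $P$ is bounded, $\sum_{j=k}^{2k}|P(j)|\gtrsim k$ for large $k$. Finally, $\hat G_k(j)=(e^{ij/k}-1)\hat F(j)$, and $|e^{ij/k}-1|\ge2\sin(1/2)$ in this range. □

*Proof of Theorem 1.1(i).* Suppose $M=M_\Phi(N,\epsilon)$ is finite. For a large integer $k$ to be chosen, let $D=hG_k(Nq_w+\theta)$. This is a difference of two patterns of the form (1). Its coefficients outside some set of at most $2M$ indices therefore have $\ell_2$ norm at most $2\epsilon$.

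Define $\psi$ as in Proposition 3.1, with $|\gamma_j|=k^{-1/2}$ and $\hat G_k(j)\overline{\gamma_j}\ge0$. Averaging in $\theta$ and using Lemma 3.5,
$$\mathbb E\langle D,\psi\rangle\ge c_1k^{-1/2},\qquad\mathbb E\|D\|^2\lesssim1/k,\qquad\mathbb E\|\psi\|^2\lesssim1.$$
The local frequencies $jN|\nabla q_w|$ of $\psi$ lie in $[1.9\lambda,4.2\lambda]$. Nonstationary phase gives $\|\psi-\Pi\psi\|\lesssim1/\lambda$.

Expand $\langle D,\Pi\psi\rangle$ in the frame. Hölder's inequality on the $2M$ distinguished indices, and Cauchy–Schwarz on the others, give
$$|\langle D,\psi\rangle|\le\|D\|\Big(2M\sum_i|\langle\Pi\psi,\phi_i\rangle|^4\Big)^{1/4}+2\epsilon\|\psi\|+\|D\|\,\|\psi-\Pi\psi\|.$$
Taking expectations and applying Proposition 3.1,
$$c_1k^{-1/2}\le Ck^{-1/2}\big(M/K(\lambda)\big)^{1/4}+C\epsilon+Ck^{-3/2}.$$
Choose $k=\lfloor c_2\epsilon^{-2}\rfloor$, with $c_2$ so small that the second term on the right is at most a third of the left side. If $\epsilon_0$ is small enough, then $k$ is large, Lemma 3.5 applies, and the last term is also at most a third of the left side. Hence $M\gtrsim K(kN)\gtrsim M^*(N,\epsilon)$. □

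### 3.3 Unknown Spacing: Proof

The idea behind (2) is that a random dense pattern and a random edge are almost unbiased: at frequency $N$, their normalized inner product is typically of size $1/N$. If both were very sparse in one frame, their large coefficients would rarely share an index, and the inner product could not be accounted for.

*Proof of Theorem 1.2.* Let $M_1$ and $M_2$ be the two factors in (2). We may assume that they are finite and, since both are at least one, that $N$ is large.

Fix $j_0\ge1$ with $\hat F(j_0)\ne0$, and put $G(t)=F(t+\pi/j_0)-F(t)$. Then $\hat G(0)=0$ and $\hat G(j_0)\ne0$. With $s=(w,\theta)$ random as before, let
$$X_s=hG(Nq_w+\theta),\qquad Z_s=he^{ij_0(Nq_w+\theta)}.$$
Parseval's identity in $\theta$ and Plancherel's theorem in $(w_1,w_2)$ give, for all $\phi\in L^2$,
$$\mathbb E|\langle X_s,\phi\rangle|^2+\mathbb E|\langle Z_s,\phi\rangle|^2\lesssim N^{-2}\|\phi\|^2. \tag{8}$$

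Put $k=\lfloor4j_0N/5\rfloor$. The local frequencies of $Z_s$ lie in $[2.3k,2.7k]$. By nonstationary phase,
$$\text{the }L^2\text{ norm of }\widehat{hZ_s}\text{ outside }\{2k\le|\omega|\le3k\}\text{ is }O(N^{-L}). \tag{9}$$

Independently of $s$, let $t=(\xi,\vartheta)$ be uniform in $\{1\le|\xi|\le3\}\times[0,2\pi]$, and let
$$Y_t(x)=k^{1/2}h(x)\,G_k(\xi\cdot x+\vartheta).$$
The phases $\xi\cdot x+\vartheta$ belong to $\mathcal G$, and $\mathbb E\|Y_t\|^2\lesssim1$. Parseval's identity in $\vartheta$ gives
$$\mathbb E|\langle\phi,Y_t\rangle|^2=\int m(\omega)|\widehat{h\phi}(\omega)|^2d\omega,\qquad m(\omega)=\frac k{8\pi}\sum_{\substack{j\ne0\\ |\omega|/3\le|j|\le|\omega|}}\frac{|\hat G_k(j)|^2}{j^2}. \tag{10}$$
By Lemma 3.5, $|\hat G_k(j)|\lesssim1/k$ and $\sum_{j=k}^{2k}|\hat G_k(j)|^2\gtrsim1/k$. Thus $m\lesssim1$ everywhere, $m\lesssim N^{-2}$ for $|\omega|\ge2k$, and $m\gtrsim N^{-2}$ for $2k\le|\omega|\le3k$.

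The kernel $H(s,t)=\langle Z_s,Y_t\rangle$ has three properties.

*(a) $\mathbb E|H|^2\gtrsim N^{-2}$.* This follows from (9) and (10).

*(b) $|H|\lesssim1/N$ everywhere.* Integrate first along the lines perpendicular to $\xi$. The phase $j_0Nq_w$ has second derivative at least $\kappa N$ on each of them, so van der Corput's lemma gives $O(N^{-1/2})$. The remaining integral contributes $O(k^{1/2}\|G_k\|_1)=O(N^{-1/2})$.

*(c) For $\ell_2$-valued functions $\mathbf a(s)$ and $\mathbf b(t)$,*
$$\big|\mathbb E\,\langle\mathbf a,\mathbf b\rangle\overline H\big|\lesssim N^{-2}\big(\mathbb E\|\mathbf a\|^2\big)^{1/2}\big(\mathbb E\|\mathbf b\|^2\big)^{1/2}.$$
By Cauchy–Schwarz, it is enough to treat scalar functions with unit second moment. Put $\phi=\mathbb E_s\overline{\mathbf a(s)}Z_s$. By (8) and duality, $\|\phi\|\lesssim1/N$. By (9), $\widehat{h\phi}$ has norm $O(N^{-L})$ on $|\omega|<2k$. Then (10) gives $\mathbb E_t|\langle\phi,Y_t\rangle|^2\lesssim N^{-4}$. The left side equals $|\mathbb E_t\,\mathbf b(t)\langle\phi,Y_t\rangle|$, so (c) follows.

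Now let $\mathbf x(s)$ and $\mathbf y(t)$ be the coefficient sequences of $X_s$ and $Y_t$. Since $X_s$ and $k^{-1/2}Y_t$ are differences of two patterns, $\tau_{2M_1}(X_s)\lesssim\epsilon_0$ and $\tau_{2M_2}(Y_t)\lesssim\epsilon_0$.

Split $\mathbf x=\mathbf x'+\mathbf x''$, where $\mathbf x'$ retains the entries of modulus greater than $\epsilon_0M_1^{-1/2}$. Split $\mathbf y$ in the same way, with $M_2$. Then
$$\|\mathbf x''\|+\|\mathbf y''\|\lesssim\epsilon_0,\qquad|\mathbf x'_i|\le\epsilon_0^{-1}M_1^{1/2}|\mathbf x_i|^2,\qquad|\mathbf y'_i|\le\epsilon_0^{-1}M_2^{1/2}|\mathbf y_i|^2.$$
Independence and (8) give
$$\mathbb E|\langle\mathbf x',\mathbf y'\rangle|\le\epsilon_0^{-2}\sqrt{M_1M_2}\sum_i\mathbb E|\mathbf x_i|^2\,\mathbb E|\mathbf y_i|^2\lesssim\epsilon_0^{-2}\sqrt{M_1M_2}\,N^{-2}.$$

Because the frame is tight,
$$\langle X_s,Y_t\rangle=\langle\mathbf x',\mathbf y'\rangle+\langle\mathbf x'',\mathbf y\rangle+\langle\mathbf x',\mathbf y''\rangle.$$
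Multiply by $\overline H$ and take expectations. The average in $\theta$ selects the harmonic $j_0$, so the left side becomes $\hat G(j_0)\,\mathbb E|H|^2$. Use (a) on the left, (b) for the first term on the right, and (c) for the other two. We obtain
$$c_3N^{-2}\le C\epsilon_0^{-2}\sqrt{M_1M_2}\,N^{-3}+C\epsilon_0N^{-2},$$
with constants independent of $\epsilon_0$. For $\epsilon_0$ small enough, this gives (2). The upper bounds were proved in Section 2.3. □

*Proof of Theorem 1.3.* Only the lower bound remains. Put $N=\epsilon_0^2\Lambda$. The pairs $(N,\epsilon_0)$ and $(1,\epsilon_0N^{-1/2})$ are both admissible in the definition of $R_\Phi(\Lambda)$. The corresponding values of $M^*$ are $O(N)$ and $O(N^{1/2})$. By (2), $R_\Phi(\Lambda)^2\gtrsim N^2/N^{3/2}\gtrsim\Lambda^{1/2}$. □

### 3.4 Related Work

The closest earlier results are the two sparsity theorems already mentioned, of Demanet and Ying [5] and of Candès and Donoho [2]. Lemmas 2.1 and 2.2 adapt their counts to a common family of frames, and the frame construction is standard. Parabolic wave packets go back to Córdoba and Fefferman [4]. The function spaces attached to $(\alpha,\beta)$ systems were developed by Bytchenkoff and Voigtlaender [1].

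Lower bounds valid for all orthonormal bases are classically proved by embedding a hypercube in the class, following Kashin [13] and Donoho [6]. As explained in Section 1.3, degrees of freedom do not account for Theorem 1.1. We know of no earlier determination of the joint dependence on $N$ and $\epsilon$ for discontinuous profiles.

Nonsinusoidal profiles appear in signal processing as the wave-shape functions of Wu [16]. Gribonval and Bacry [12] exploit locked harmonics by an adaptive search in a redundant dictionary, a setting that our lower bounds do not cover.

Lemma 3.3 is the $L^4$ orthogonality argument of Fefferman [9] and Córdoba [3], applied to two different dilations. The theorem of Green and Walker [11] builds on the work of Koukoulopoulos and Maynard on the Duffin–Schaeffer conjecture [14]. It is what allows Lemma 3.2, and hence Theorem 1.1, to hold without a loss that grows with $k$.

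Finally, (2) resembles the uncertainty principles of Donoho and Stark [8] and of Donoho and Kutyniok [7]. Those results fix two representations and constrain every signal, whereas (2) fixes two classes of signals and constrains every tight frame. Its proof is in the spirit of spectral arguments for matrix rigidity [15].

## 4 Discussion

When the density of the stripes is known, the two existing transforms suffice: one uses wave atoms for the first $N^{1/3}$ harmonics and curvelets for the rest. When it is not known, the intermediate wave packets acquire a purpose, and the type $(3/4,1/2)$ minimizes the worst-case loss up to a constant.

These conclusions concern the coefficients $\langle f,\phi_i\rangle$ of a tight frame, which are the quantities that thresholding acts on. For orthonormal bases, the lower bounds apply to best $M$-term approximation. For redundant systems, they do not apply to an optimized choice among all expansions. Our upper bounds use redundant frames and smooth phases without critical points, and we make no claim about rougher phases or about singular points such as fingerprint minutiae.

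We have treated profiles with jumps, in two dimensions. For profiles with only a corner, and in higher dimensions, the counts of Section 2.2 suggest the same transition at the harmonic $N^{1/3}$. We have not proved this here.
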